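# The Price of Negative Non-Convergence Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling proposed that a no-regret learner be excused from converging only when its regret is negative, a criterion he named negative non-convergence regret (NNR). We ask how much negative regret can be demanded. In our finite-time form of the criterion, each player in self-play must either be within $\epsilon$ of a best response on average or have average regret at most $-\gamma$. No player's average regret may exceed $\epsilon^2/n$. We study uncoupled learners that observe realized actions in games with $n$ players and $m$ actions each.

For every fixed $n\ge2$ and every small fixed $\epsilon$, there is a threshold at $\gamma=\Theta(\epsilon^2/n)$. Below it, $O(\log^2 m)$ rounds suffice. Above it, every algorithm needs $m^{2-o(1)}$ rounds. The cost continues to rise with the margin. For $n>d$ and $\epsilon$ small in terms of $d$, a suitable constant multiple of $\epsilon^{1+1/d}/n$ takes $m^{\Theta(d)}$ rounds. For small $\epsilon$ and $K$ between order $\log(1/\epsilon)$ and $n/4$, a margin of $K\epsilon/n$ takes $m^{\Theta(K)}$ rounds. The lower bounds use no complexity assumptions.

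## 1 Introduction

Multiagent learning algorithms are commonly judged by whether they converge and by whether they have no-regret. Bowling (2005) designed GIGA-WoLF with both criteria in mind. In his experiments it failed to converge in Shapley's game and in three-player matching pennies, but in both games every player earned more than any static strategy would have. He therefore proposed NNR: a no-regret learner should either converge or have negative regret.

The force of this criterion depends on the size of the negative regret. A negligible advantage over static strategies is poor compensation for persistently missing the best response. One would like a *margin* proportional to the reward that is missed, and one that does not shrink as players are added.

We show that fast learning can guarantee neither. Suppose that a player who misses the best response by more than $\epsilon$ per round must beat every static strategy by $\gamma$ per round. A simple algorithm guarantees $\gamma=\epsilon^2/(64n)$ in a number of rounds polylogarithmic in the number of actions $m$. Our main result is that, for small $\epsilon$, improving this margin by a large enough absolute constant requires $m^{2-o(1)}$ rounds. For two players, that is essentially long enough to transmit the whole game. Larger margins require higher powers of $m$, and a margin independent of $n$ requires exponentially many rounds in $n$. These bounds hold for all uncoupled algorithms that observe realized actions and keep average regret below $\epsilon^2/n$.

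The closest earlier results are algorithms that either find an approximate Nash equilibrium or produce negative regret (Anagnostides et al., 2022a, 2022b, 2025). They give margins that can be attained. To our knowledge, no matching limit on the margin was known, nor any tight account of how it depends on the number of players or the length of play.

A lower bound needs a game in which both alternatives of NNR are out of reach. Hardness of Nash equilibrium is not enough, because in a hard game the players may simply collect negative regret. We construct games in which very little negative regret exists, and in which approximate best responses still reveal an equilibrium of an arbitrary hidden game.

Section 2 defines the criterion and reviews earlier work. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 combines them into a trade-off between margin and time.

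## 2 Uncoupled Learning in Games

A game has $n\ge2$ players, $m\ge2$ actions per player, and rewards in $[-1,1]$. Games with fewer actions are padded with duplicates. In round $t$, player $i$ selects a mixed strategy $x_{i,t}$. Actions are then drawn independently and observed by everyone. Let $r_{i,t}$ list the rewards of player $i$'s actions against the realized actions of the others. Let $\bar r_{i,t}$ be its expectation given their mixed strategies. We write $1_a$ for the strategy that always plays $a$.

An algorithm is *uncoupled* if $x_{i,t}$ depends only on player $i$'s own reward function, the observed actions, and random coins. It may also use $i$, $n$, $m$ and the parameters defined below, and its computation is unrestricted. GIGA-WoLF, run on the vectors $r_{i,t}$, is one example.

### 2.1 Evaluation Criteria

Fix a horizon $T$, and let $\langle\cdot\rangle$ denote expectation over the play and over a uniformly random round. Player $i$'s average reward, average regret and average *gap* are

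$$
\mathcal U_i=\langle \bar r_i\cdot x_i\rangle,\qquad
\mathcal R_i=\mathbb E\max_a\frac1T\sum_{t=1}^T r_{i,t}\cdot(1_a-x_{i,t}),\qquad
\mathcal G_i=\big\langle \max_a\bar r_i(a)\big\rangle-\mathcal U_i .
$$

For every fixed action $a$,

$$
\mathcal R_i\ \ge\ \langle\bar r_i(a)\rangle-\mathcal U_i. \tag{1}
$$

**Definition.** An algorithm has *$(\epsilon,\gamma,\delta)$-NNR at horizon $T$* if, in every game and for every player $i$,

1. $\mathcal R_i\le\delta$ against all opponents, and
2. in self-play, $\mathcal G_i\le\epsilon$ or $\mathcal R_i\le-\gamma$.

Let $T^*=T^*(n,m,\epsilon,\gamma,\delta)$ be the least horizon at which some uncoupled algorithm has this property.

Bowling's definition is asymptotic, and its first alternative is convergence of expected reward. We use the gap instead, because a player whose actions all pay the same has zero regret and no direct control over whether its reward converges.

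The gap also gives the consequence that Bowling wanted from NNR. In a two-player zero-sum game, $\mathcal R_1+\mathcal R_2\ge0$. If $\delta<\gamma$, neither player can have regret at most $-\gamma$, so both gaps are at most $\epsilon$. A small gap does not require strategies to settle: play may move among equilibria and occasionally leave them.

### 2.2 Learning with Negative Regret

Anagnostides et al. (2022a) studied optimistic mirror descent in two-player games. They proved that either some iterate is an $\epsilon$-Nash equilibrium or both players have average regret $-\Omega(\mathrm{poly}(\epsilon))$. Anagnostides et al. (2022b) had obtained a related statement for the sum of the players' regrets.

Anagnostides et al. (2025) gave centralized algorithms whose running time is polynomial in $\log(1/\epsilon)$. Their margins are $\Omega(\epsilon^2)$ for the sum of regrets and $\Omega(\epsilon^6)$ for each of two players, with constants depending on the game. They also observed that the guarantee for every player cannot extend to three players, since one player's reward may be constant.

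Those criteria are not identical to ours. They apply one alternative to the whole group and ask for a single good iterate. NNR applies the alternative to each player separately, concerns the entire run, and always requires no-regret. It is therefore meaningful for every $n$. The quadratic dependence on $\epsilon$ in our fastest algorithm is familiar from this earlier work. The lower bounds and the trade-off with time are our main contribution.

### 2.3 Learning and Communication

Uncoupled learning can be simulated by a communication protocol, and players can in turn signal through their actions (Conitzer & Sandholm, 2004; Hart & Mansour, 2010). Babichenko and Rubinstein (2017) proved the first strong communication lower bounds for approximate Nash equilibrium. We use two later results, both for bounded-error randomized protocols between Alice and Bob.

**Fact A** (Göös & Rubinstein, 2018, Theorem 1). *There is a constant $\beta>0$ such that finding a $\beta$-Nash equilibrium of an $m\times m$ game with rewards in $[0,1]$ requires $m^{2-o(1)}$ bits, when each party holds one player's rewards.*

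**Fact B** (Ganor, Karthik & Pálvölgyi, 2019, Theorem 1.2). *Let $\|w\|^2$ be the average of the squared coordinates of $w$. There are constants $L,\beta>0$ with the following property. If Alice and Bob hold $L$-Lipschitz maps $f,g:[0,1]^D\to[0,1]^D$ respectively, then finding $w$ with $\|f(g(w))-w\|\le\beta$ requires $2^{\Omega(D)}$ bits.*

The formal problem in Fact B allows the two dimensions to differ by a constant factor. Repeating coordinates and padding with zeros makes both equal to any given large $D$, and changes the constants by bounded factors.

## 3 Probe-and-Step

Like GIGA-WoLF, our algorithm maintains a no-regret baseline $z_i$ and plays a second strategy $x_i$ that tries to outperform it. The played strategy is a step from the baseline toward a best response, chosen in anticipation of the other players' steps. Such anticipation also underlies the extragradient method (Korpelevich, 1976) and clairvoyant multiplicative weights (Piliouras et al., 2022). If steps are small, few players depart from their baselines in any one round, so only small groups need to be anticipated.

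Let $\epsilon,\delta\in(0,1]$ and $0<\gamma\le\epsilon/4$. Put $\theta=4\gamma/\epsilon$ and $\rho=\min(\gamma,\delta)/13$. Choose a *depth* $d\in\{1,\dots,n\}$ with

$$
\Pr[\mathrm{Bin}(n-1,\theta)\ge d]\le\epsilon/16. \tag{2}
$$

The choice $d=n$ always qualifies. Baselines start uniform, and play consists of $\lceil2\rho^{-2}\ln m\rceil$ epochs. Each epoch has five steps.

1. **Probe.** Go through every set $S$ of fewer than $d$ players and every joint action $a_S$. For $M$ rounds, $S$ plays $a_S$ and the others play their baselines. For each action $a$, each $i\notin S$ records the average of $r_{i,t}\cdot(1_a-z_i)$, rounded to the nearest multiple of $\epsilon/8$. Call this $h_i(a;a_S)$.

2. **Exchange.** If $d\ge2$, the players transmit their tables $h_i$ in binary, using two of their actions. Every bit string is decoded as some table.

3. **Plan.** Consider an auxiliary game in which each player $j$ chooses $b_j$, either an action or *stay*. Staying pays $0$. Action $a$ pays player $i$
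$$
\mathbb E\big[\mathbf 1\{|I|<d\}\,h_i(a;b_S)\big]-\epsilon/4 .
$$
Here $I$ contains each player other than $i$ independently with probability $\theta$, and $S$ consists of the members of $I$ that do not stay. The players select the same Nash equilibrium of this game by a fixed rule. Let $\hat x_i$ be player $i$'s equilibrium strategy, with *stay* read as $z_i$. Set $x_i=(1-\theta)z_i+\theta\hat x_i$.

4. **Hold.** Play $x_i$ for $H$ rounds. If the running sum of $r_{i,t}\cdot(x_i-z_i)$ in this step falls below $-\rho H$, play $z_i$ for the remainder of the step.

5. **Update.** Multiply $z_i(a)$ by $e^{\rho\tilde r_i(a)}$ and normalize, where $\tilde r_i$ is the average of $r_{i,t}$ over the epoch. This is Hedge (Freund & Schapire, 1997).

We take $M$ to be a sufficiently large constant times $d\epsilon^{-2}\log(nm/\rho)$. If steps 1 and 2 last $B$ rounds in total, we take $H=\lceil\max(B/\rho,\ 8\rho^{-2}\ln(n/\rho))\rceil$.

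At depth one, a player's auxiliary rewards do not depend on the others' choices. The player then simply steps toward its estimated best response if its baseline is losing by enough. No signalling or equilibrium computation is needed. At greater depths we make no claim of computational efficiency.

## 4 Theoretical Analysis

We first establish what the algorithm achieves, and then turn to the lower bounds.

**Theorem 1** *With the parameters of Section 3, Probe-and-Step has $(\epsilon,\gamma,\delta)$-NNR. Its horizon is $O(\rho^{-5}\log^2(nm/\rho))$ if $d=1$, and $O((nm)^d\rho^{-5}\log^2(nm/\rho))$ in general.*

**Proof.** We compare the played strategy with the baseline, first against arbitrary opponents and then in self-play.

There are at most $2(nm)^{d-1}$ probes and $2(nm)^d$ table entries, which gives the stated horizons. Over $J$ epochs, Hedge has total regret at most $(\ln m)/\rho+\rho J/2$ on the vectors $\tilde r_i$. The baseline therefore has average regret at most $\rho$, and

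$$
\mathcal R_i\le\rho-\langle r_i\cdot(x_i-z_i)\rangle, \tag{3}
$$

where $x_i$ denotes the strategy actually played in the round. Against any opponents, the total loss relative to the baseline in one epoch is at most $2B+\rho H+2\le5\rho H$. Hence $\mathcal R_i\le6\rho\le\delta$.

Now consider one epoch of self-play. By Hoeffding's inequality, with probability at least $1-\rho$ every table entry is within $\epsilon/8$ of the expectation it estimates, rounding included. Assume this holds. Let $A(a)=\bar r_i\cdot(1_a-z_i)$ be the true advantage of action $a$ against the planned strategies of the others.

Truncation to $|I|<d$ causes an error of at most $2\cdot\epsilon/16$, and estimation causes an error of at most $\epsilon/8$. So the auxiliary reward of $a$ at the selected equilibrium lies in $[A(a)-\epsilon/2,\ A(a)]$. Staying has auxiliary reward and true advantage both equal to zero. The true advantage of $\hat x_i$ is therefore at least player $i$'s auxiliary equilibrium reward, which is at least $\max(0,\max_aA(a)-\epsilon/2)$. Thus

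$$
\bar r_i\cdot(x_i-z_i)\ \ge\ \theta\max\big(0,\ \max_aA(a)-\epsilon/2\big). \tag{4}
$$

In particular the left side is nonnegative, so the gap $\max_a\bar r_i(a)-\bar r_i\cdot x_i$ is at most $\max_aA(a)$.

If nobody reverted during step 4, each player's monitored increments would be independent, would lie in $[-2,2]$, and would have nonnegative mean. By Hoeffding's maximal inequality, the probability that anybody reverts is at most $ne^{-\rho^2H/8}\le\rho$.

Finally, in each round consider

$$
\xi=\bar r_i\cdot(x_i-z_i)-\theta\big(\max_a\bar r_i(a)-\bar r_i\cdot x_i-\epsilon/2\big).
$$

Always $\xi\ge-4$. By (4), $\xi\ge0$ throughout step 4 of an epoch with accurate tables and no reversion. The expected fraction of other rounds is at most $3\rho$, so $\langle\xi\rangle\ge-12\rho$. Replacing $r_i$ by its conditional expectation in (3) gives

$$
\mathcal R_i\le13\rho-\theta(\mathcal G_i-\epsilon/2).
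$$

If $\mathcal G_i>\epsilon$, the right side is at most $\gamma-2\gamma=-\gamma$. □

The lower bounds start from a *base game* with $k$ players and rewards $u_j\in[0,1]$. For a mixed profile $y$, write

$$
\mathrm{gap}_j(y)=\max_au_j(a,y_{-j})-u_j(y).
$$

Alice holds the rewards of the first $\lfloor k/2\rfloor$ players and Bob holds the rest. Their task is to end with mixed strategies for their own players such that $\frac1k\sum_j\mathrm{gap}_j(y)\le\alpha$ with probability at least $0.9$. Let $Q(k,m)$ be the number of bits this requires, with public coins, when each player has $m$ actions.

The next lemma is a routine consequence of Facts A and B, using the imitation game of Roughgarden and Weinstein (2016).

**Lemma 1** *There are constants $\alpha\in(0,1)$, $c_0>0$ and $m_0$ such that $Q(2,m)\ge m^{2-o(1)}$, and $Q(k,m)\ge m^{c_0k}$ for all $k\ge2$ and $m\ge m_0$.*

**Proof.** For $k=2$, each party announces the empirical distribution of $O(\log m)$ samples from its strategy. With probability $0.99$ this raises each gap by at most $\alpha$ (Lipton et al., 2003). The result is a $3\alpha$-Nash equilibrium at an extra cost of $O(\log^2m)$ bits, so Fact A applies for small $\alpha$.

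For general $k$, fix an integer $q$. Let $\ell=\lfloor\log_{q+1}m\rfloor$ and $D=\ell\lfloor k/2\rfloor$, and take $f,g$ as in Fact B. Split the coordinates into blocks of length $\ell$. Each of Alice's players chooses one block $w_j\in\{0,1/q,\dots,1\}^\ell$ of a vector $w$. Bob's players likewise choose the blocks of a vector $v$, and a leftover player has constant reward. The players choosing $w_j$ and $v_j$ receive $1-\|w_j-f(v)_j\|^2$ and $1-\|v_j-g(w)_j\|^2$ respectively.

Suppose the average gap is at most $\alpha$. Put $w^\circ=\mathbb Ef(v)$ and $v^\circ=\mathbb Eg(w)$. Since $w$ and $v$ are independent, the player choosing $w_j$ has gap at least $\mathbb E\|w_j-w_j^\circ\|^2-q^{-2}$. The same holds for $v_j$. Averaging over blocks gives

$$
\mathbb E\|w-w^\circ\|^2,\ \ \mathbb E\|v-v^\circ\|^2\ \le\ \tau^2:=3\alpha+q^{-2}.
$$

Hence $\|w^\circ-f(v^\circ)\|$ and $\|v^\circ-g(w^\circ)\|$ are at most $L\tau$, and

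$$
\mathbb E\|w-f(g(w))\|\le(1+L+2L^2)\tau.
$$

Choose the constants $\alpha$ and $q$ to make this at most $\beta/10$. Alice samples $w$ and announces it with $O(D)$ bits. This solves the problem of Fact B with probability at least $0.8$, and $D=\Omega(k\log m)$. □

Both of our constructions divide the $n$ players into $k$ teams, each of size at least $N=\lfloor n/k\rfloor\ge n/(2k)$. The reward functions of team $j$ depend on the base game only through $u_j$. The mixed strategies of its members determine a base-game strategy $y_j$.

Alice and Bob can simulate any uncoupled algorithm on such a game by announcing their players' actions in each round. They then pick a common random round and compute $y$. Suppose that, for every base game with $m'$ actions, this $y$ has average gap at most $\alpha$ with probability at least $0.9$. Then

$$
T\ \ge\ \frac{Q(k,m')}{n\lceil\log_2m\rceil}. \tag{5}
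$$

Our main result is the following. The case $d=1$ gives the threshold at $\epsilon^2/n$.

**Theorem 2** *For every integer $d\ge1$ there are constants $C_d,\epsilon_d>0$ such that the following holds. If $n\ge d+1$, $m\ge4$, $\epsilon\le\epsilon_d$, $\delta\le\epsilon^2/n$ and $\gamma\ge C_d\,\epsilon^{1+1/d}/n$, then*

$$
T^*\ \ge\ \frac{Q(d+1,\,m-2)}{n\lceil\log_2m\rceil}.
$$

**Proof.** We first hide the base game in an *audit game*, in which each player should enter the base game with only a small probability $\sigma$. The audits resemble the side games used to control probabilities by Daskalakis et al. (2009). Here they also keep the total reward very small. We then replace each player by a team that shares this reward. Some member of every team is too poor to have regret $-\gamma$, so it must have a small gap. These $k$ members force an approximate equilibrium of the base game.

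Let $k=d+1$ and define

$$
\eta=\frac{\alpha}{120},\qquad \Lambda=\frac{50k^3}{\eta^2},\qquad \kappa=\Lambda\epsilon,\qquad \sigma=(2k\kappa)^{1/d},\qquad\lambda=\frac1{24k}.
$$

Choose $\epsilon_d$ so that $\sigma\le1/(3k\Lambda)$, and let $C_d=7k^3\Lambda(2k\Lambda)^{1/d}$. Then

$$
\kappa=12\lambda\sigma^d,\qquad k\kappa\le\sigma/2\le 1/48,\qquad n\delta\le\epsilon\sigma\le\kappa\sigma,\qquad\gamma\ge7k^3\kappa\sigma/n .
$$

**Step 1: The audit game.** There are $k$ players, indexed cyclically. Player $j$ has three kinds of action.

- *Out* pays $0$.
- *Audit* pays $\mathbf 1\{j-1\text{ proposes}\}-\sigma$.
- *Propose $a$*, for each of the $m-2$ base actions $a$, pays
$$
\kappa-\mathbf 1\{j+1\text{ audits}\}-\lambda\,(2-u_j(a,a_{-j}))\,\mathbf 1\{\text{all others propose}\},
$$
where $a_{-j}$ lists the others' proposals.

The two indicators in the last expression cannot both equal one, so rewards lie in $[-1,1]$.

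Fix a mixed profile. Let $p_j,q_j,s_j$ be the probabilities that $j$ proposes, audits and stays out. Let $y_j$ be its distribution over base actions conditional on proposing, chosen arbitrarily if $p_j=0$. Put $P=\prod_jp_j$ and

$$
v_j=\kappa-\lambda\big(2-\max_au_j(a,y_{-j})\big)\prod_{l\ne j}p_l .
$$

The reward of player $j$'s best response is

$$
F_j=\max(0,\ p_{j-1}-\sigma,\ v_j-q_{j+1}).
$$

The transfers between proposers and auditors cancel, so the total expected reward is

$$
W=\kappa\sum_jp_j-\sigma\sum_jq_j-\lambda P\sum_j(2-u_j(y)). \tag{6}
$$

Using the definition of $v_j$, this rearranges to

$$
\lambda P\sum_j\mathrm{gap}_j(y)+\sum_j(\sigma-p_j)v_j=\sigma\sum_j(v_j-q_{j+1})-W. \tag{7}
$$

Define $Z=\sum_js_jp_{j-1}$ and $\Phi=\sum_js_jF_j$. Since $p_{j-1}\le\sigma+F_j$, we have $Z\le k\sigma+\Phi$.

Whenever $j$ proposes, either everyone proposes or some proposer is followed in the cycle by a non-proposer. Therefore

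$$
p_j\le P+\sum_lp_{l-1}(1-p_l)\le P+Z+\sum_lq_l.
$$

Substitute this in (6), and use $2-u_j\ge1$, $k\lambda=1/24$ and $k\kappa\le\sigma/2\le1/48$. We obtain

$$
W+\frac P{48}+\frac\sigma2\sum_jq_j\ \le\ k\kappa Z. \tag{8}
$$

**Step 2: Recovering an equilibrium.** Call a profile *good* if $\Phi\le\eta\kappa$ and $W\ge-\eta\kappa\sigma$. We prove two claims:

$$
\sum_j\mathrm{gap}_j(y)\le\alpha\quad\text{at every good profile}, \tag{9}
$$

$$
W\le(2k^2/\eta)\,\sigma\Phi\quad\text{at every profile}. \tag{10}
$$

At a good profile, $Z\le(k+1)\sigma$. Inequality (8) then gives

$$
\frac P{48}+\frac\sigma2\sum_jq_j\le(k^2+k+1)\kappa\sigma\le2k^2\kappa\sigma=k\sigma^k.
$$

So $P\le48k\sigma^k\le4^{-k}$, and every $q_j\le2k\sigma^d\le1/4$. Some player therefore has $p_j\le1/4$ and $s_j\ge1/2$.

Whenever $s_j\ge1/2$, we have $p_{j-1}\le\sigma+2\Phi\le(1+1/k)\sigma\le1/4$, and so $s_{j-1}\ge1/2$ as well. Going around the cycle shows that these bounds hold for every $j$. It follows that $\sum_jF_j\le2\Phi$, and that

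$$
\kappa\ \ge\ v_j\ \ge\ \kappa-2e\lambda\sigma^d\ \ge\ \kappa/2.
$$

Both $(p_j-\sigma)_+\le F_{j+1}$ and $v_j-q_{j+1}\le F_j$ hold by definition, so (7) yields

$$
\lambda P\sum_j\mathrm{gap}_j(y)+\frac\kappa2\sum_j(\sigma-p_j)_+\ \le\ 2(\kappa+\sigma)\Phi-W\ \le\ 5\eta\kappa\sigma. \tag{11}
$$

Thus $\sum_j(\sigma-p_j)_+\le10\eta\sigma\le\sigma/2$. This implies $P\ge\sigma^k/2$, that is, $\lambda P\ge\kappa\sigma/24$. Using (11) again gives $\sum_j\mathrm{gap}_j(y)\le120\eta=\alpha$, which is (9).

For (10) we may assume $W\ge0$. If $\Phi\le\eta\kappa$, the profile is good, and the first inequality of (11) gives $W\le4\sigma\Phi$. If $\Phi>\eta\kappa$, then (8) gives $W\le k^2\kappa\sigma+k\kappa\Phi\le(2k^2/\eta)\sigma\Phi$.

**Step 3: Teams.** Replace player $j$ by an ordered team whose members all have $j$'s actions. The first member who is not out acts for the team and receives player $j$'s reward. The other members receive $0$. If every member is out, the team is out.

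The teams act independently, so each round of play induces a mixed profile of the audit game. The expected rewards of all $n$ players sum to $W$. For a member $i$ of team $j$, the vector $\bar r_i$ equals $\pi_i$ times player $j$'s expected reward vector, where $\pi_i\in[s_j,1]$ is the probability that all earlier teammates are out.

**Step 4: Little negative regret is available.** Run an algorithm with $(\epsilon,\gamma,\delta)$-NNR in self-play. Applying (1) to the action *out* gives $\mathcal U_i\ge-\mathcal R_i\ge-\delta$. So every term of

$$
\Psi=\sum_i(\mathcal U_i+\delta)=\langle W\rangle+n\delta
$$

is nonnegative. Let $i_j$ be a member of team $j$ with the least average reward. Applying (1) to this member and the action *audit* gives

$$
\langle s_jp_{j-1}\rangle\le\langle\pi_{i_j}p_{j-1}\rangle\le\sigma+\mathcal U_{i_j}+\delta .
$$

Summing over $j$, we get $\langle Z\rangle\le k\sigma+\Psi$. By (8), $\Psi\le k\kappa(k\sigma+\Psi)+n\delta$. Since $k\kappa\le1/2$,

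$$
\Psi\le2k^2\kappa\sigma+2n\delta\le3k^2\kappa\sigma.
$$

Consequently,

$$
\mathcal R_{i_j}\ \ge\ -\mathcal U_{i_j}\ \ge\ -\Psi/N\ \ge\ -6k^3\kappa\sigma/n\ >\ -\gamma .
$$

NNR therefore forces $\mathcal G_{i_j}\le\epsilon$ for every $j$.

**Step 5: Most rounds are good.** The best response of $i_j$ earns $\pi_{i_j}F_j\ge s_jF_j$. Hence

$$
\langle\Phi\rangle\le\sum_j(\mathcal G_{i_j}+\mathcal U_{i_j})\le k\epsilon+\Psi\le2k\epsilon,
$$

where the last step uses $\sigma\le1/(3k\Lambda)$. By (10) and $\langle W\rangle\ge-n\delta$, the negative part of $W$ satisfies

$$
\langle W_-\rangle=\langle W_+\rangle-\langle W\rangle\le(4k^3/\eta+1)\,\sigma\epsilon .
$$

Apply Markov's inequality to $\Phi$ and to $W_-$. The probability that a random round is not good is at most

$$
\frac{2k}{\eta\Lambda}+\frac{4k^3/\eta+1}{\eta\Lambda}\le\frac{5k^3}{\eta^2\Lambda}=\frac1{10}.
$$

The theorem follows from (9) and (5). □

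In Theorem 2, $\epsilon$ must shrink as the number of teams grows. Our second construction handles larger margins with $\epsilon$ fixed.

**Theorem 3** *There are constants $c,\epsilon_0,K_0,m_1>0$ such that the following holds. If $\epsilon\le\epsilon_0$, $K_0\le K\le n$, $m\ge m_1$, $\delta\le\epsilon^2/n$ and $\gamma\ge K\epsilon/n$, then*

$$
T^*\ \ge\ \frac{m^{cK}}{n\lceil\log_2m\rceil}.
$$

**Proof.** Each team holds a first-price auction for the right to play in the base game. One member with a small gap keeps the winning bid close to the value of a best response. No-regret prevents the team from losing money, so the winning action must be nearly a best response.

Choose $\eta\le\alpha/50$ with $1/\eta$ an integer. Put $\epsilon_0=\eta^2$, $K_0=6/\eta^2$, $k=\lfloor\eta^2K/3\rfloor\ge2$ and $\omega=\epsilon/\eta^2\le1$. The base game has $m'=\lfloor m/(1+1/\eta)\rfloor$ actions.

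A member of team $j$ chooses a base action and a bid in $\{0,\eta,2\eta,\dots,1\}$. The highest bid in each team wins, with ties broken by index. If the winners' base actions form the profile $a$, then team $j$'s winner receives $\omega(u_j(a)-B_j)$, where $B_j$ is its bid. Everyone else receives $0$.

For a given round, let $y_j$ be the distribution of team $j$'s winning base action, and let $v_j=\max_au_j(a,y_{-j})$. The team's total expected reward is

$$
W_j=\omega(u_j(y)-\mathbb EB_j)\le\omega.
$$

A zero bid never has negative reward, so (1) gives $\mathcal U_i\ge-\mathcal R_i\ge-\delta$ for all players. In particular, $\langle W_j\rangle\ge-n\delta\ge-\omega\eta$. The poorest member $i$ of team $j$ has

$$
\mathcal U_i\le\frac\omega N\le\frac{2K\epsilon}{3n}<\min(\gamma,\epsilon).
$$

Thus $\mathcal R_i>-\gamma$, and NNR forces $\mathcal G_i\le\epsilon$. Writing $V=\max_a\bar r_i(a)$ for this member's best-response reward, we get $\langle V\rangle\le2\epsilon=2\omega\eta^2$.

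We claim that in every round

$$
\mathbb EB_j\ \ge\ v_j-2\eta-\frac V{\omega\eta}. \tag{12}
$$

Since $V\ge0$, this is immediate if $v_j<\eta$. Otherwise there is an allowed bid $b\in(v_j-2\eta,\ v_j-\eta]$. If member $i$ submits $b$ together with a best response to $y_{-j}$, it wins with probability at least $\Pr[B_j<b]$. Conditional on winning, its expected reward is at least $\omega\eta$. Hence $\Pr[B_j<b]\le V/(\omega\eta)$. As $\mathbb EB_j\ge b-\Pr[B_j<b]$, the claim follows.

Now $\mathrm{gap}_j(y)=v_j-\mathbb EB_j-W_j/\omega$. By (12),

$$
\langle\mathrm{gap}_j(y)\rangle\le2\eta+2\eta+\eta\le\alpha/10
$$

for every $j$. By Markov's inequality, the average gap in a random round is at most $\alpha$ with probability at least $0.9$. Inequality (5) and Lemma 1 complete the proof, because $k=\Omega(K)$ and $m'\ge\max(m_0,\sqrt m)$ for large $m$. □

## 5 Trade-Off Analysis

We now compare the bounds. Fix $n$, $\epsilon$, $\gamma$ and $0<\delta\le\epsilon^2/n$, and let $m$ grow. Table 1 gives the resulting number of rounds. The constants hidden in $\Theta(d)$ and $\Theta(K)$ are absolute.

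Table 1: Rounds needed for NNR.

| Margin | Conditions | $T^*$ |
|---|---|---|
| $\gamma\le\dfrac{\epsilon^2}{64n}$ | $\epsilon\le1$ | $O(\log^2m)$ |
| $\dfrac{C_1\epsilon^2}n\le\gamma\le\dfrac{\epsilon^{3/2}}{64n}$ | $\epsilon\le\epsilon_1$ | $m^{2\pm o(1)}$ |
| $\dfrac{C_d\epsilon^{1+1/d}}n\le\gamma\le\dfrac{\epsilon^{1+1/(d+1)}}{64n}$ | $\epsilon\le\epsilon_d$, $n>d$ | $m^{\Theta(d)}$ |
| $\gamma=\dfrac{K\epsilon}n$ | $\epsilon\le\epsilon_0$, $\max(K_0,\log_2\frac{16}\epsilon)\le K\le\frac n4$ | $m^{\Theta(K)}$ |

**Small Margins.** The probability in (2) is at most $(n\theta)^d$. Depth $d$ therefore suffices whenever $\gamma\le\epsilon^{1+1/d}/(64n)$. Depths $1$, $2$ and $d+1$ give the upper bounds in the first three rows. Theorem 2 and Lemma 1 give the lower bounds. The first two rows are separated only by an absolute constant, so the threshold $\epsilon^2/n$ is tight in $\epsilon$ and $n$ simultaneously.

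**Large Margins.** If $\gamma=K\epsilon/n$, then $n\theta=4K$. For $d=\lceil22K\rceil$, the probability in (2) is at most $(4eK/d)^d\le2^{-d}\le\epsilon/16$. Depth $\min(d,n)$ gives the upper bound in the last row, and Theorem 3 gives the lower bound.

**Many Players.** Theorem 3 also applies when $m\ge m_1$ and $\epsilon\le\epsilon_0$ are fixed and $n$ grows, still with $\delta\le\epsilon^2/n$. A horizon polynomial in $n$ then permits a margin of only $O((\log n)/n)$. Any fixed positive margin requires $2^{\Omega(n)}$ rounds.

**Summary.** A larger margin requires larger departures from the baseline, and these make more players' departures interact. With small steps, each player can ignore the others' steps. Once the steps of $d$ other players can jointly change a reward by about $\epsilon$, the algorithm must account for interactions among $d+1$ players. Theorem 2 shows that this is unavoidable: a constant factor beyond that point, NNR is as hard to achieve as an approximate equilibrium of an arbitrary $(d+1)$-player game.

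## 6 Conclusion

We gave a finite-time form of negative non-convergence regret and studied how far its margin can be improved. For uncoupled learners that observe realized actions, with small $\epsilon$ and regret tolerance at most $\epsilon^2/n$, the largest margin attainable in polylogarithmically many rounds in $m$ is $\Theta(\epsilon^2/n)$. In the ranges of Table 1 beyond that threshold, the exponent of $m$ in the learning time is determined up to a constant factor, and in the first such range it is exactly two.

Several questions remain. We have not matched the bounds for margins between $\epsilon^{1+o(1)}/n$ and $\epsilon\log(1/\epsilon)/n$. The lower bounds do not cover feedback consisting of exact expected rewards, since one such observation can carry unboundedly many bits. Finally, our results concern the finite-time criterion and do not settle Bowling's asymptotic question about GIGA-WoLF itself.
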